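# The Language of Case Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Exhaustive DPLL splits on one variable at a time, which confines its traces to decision-DNNF. We ask what language results when the search may split on any set of partial assignments that together cover all possibilities. We show that if the cases of every split are mutually exclusive, then a trace of size $S$ has an equivalent decision-DNNF of size $2^{O(\log^7 S)}$. This holds however large the splits are and however they are combined with caching and decomposition. We then determine the relative succinctness of all languages defined by finite sets of exclusive splitting rules. A new rule either can be composed from the given ones, and is simulated in linear size, or has worst-case simulation size $S^{\Theta(\log S)}$. Finally, we consider overlapping cases. Splits on at most $k$ variables are simulated in size $S^{O(k\log S)}$, whereas a single unrestricted split gives polynomial size for a function that needs size $2^{n^{\Omega(1)}}$ with exclusive splits. The simulations bound the size of representations, not the time needed to find them.

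## 1. Introduction

Huang and Darwiche (2007) proposed to understand an exhaustive search algorithm through the propositional language formed by its traces. For DPLL with caching this language is FBDD, and with decomposition added it is decision-DNNF. They also identified a limitation of these algorithms. Every disjunction in a trace comes from the two values of one variable, so the search produces neither the general determinism of d-DNNF nor the nondeterminism of DNNF. Beame, Li, Roy, and Suciu (2013) later showed that the loss relative to d-DNNF is exponential.

This diagnosis suggests changing the split. Search only needs a list of cases that covers all possibilities, such as

$$Q_5=\{\,x\wedge\neg y,\quad y\wedge\neg z,\quad z\wedge\neg x,\quad x\wedge y\wedge z,\quad \neg x\wedge\neg y\wedge\neg z\,\}.$$

Every assignment satisfies exactly one of these five terms. A model counter can therefore condition on each term in turn and add the results, and its trace is in d-DNNF. No variable occurs in all five terms, so no sequence of variable splits produces these cases. There are infinitely many splits of this kind, and a search could choose a different one, on any number of variables, at every step. If model counts are not needed, it could also let the cases overlap.

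In this paper we determine how much succinctness such a search can gain. We obtain three sets of results.

First, exclusive case analysis gains at most a quasi-polynomial factor over DPLL, with no restriction on the splits. Exponential lower bounds for FBDD therefore carry over, with a polynomial loss in the exponent, to this whole class of algorithms. A quasi-polynomial simulation was known for a single split (Ehrenfeucht & Haussler, 1989; Filmus, Hirsch, Riazanov, Smal, & Vinyals, 2024), and for decomposition with variable splits (Beame et al., 2013). Neither result covers splits that share subproblems through a cache.

Second, a superpolynomial gain is always available. Adding a rule to a finite set of exclusive rules gives a strictly more succinct language unless the rule can be composed from the others, and we determine the size of the gain. The rule $Q_5$ already improves on decision-DNNF, and no finite set of rules is best.

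Third, overlapping cases behave differently. On a bounded number of variables they too gain at most a quasi-polynomial factor. Without that bound, one split given by the pigeonhole principle is exponentially more succinct than any combination of exclusive splits.

Section 2 defines the search and its traces. Sections 3, 4, and 5 present the results. Section 6 discusses previous work, and Section 7 concludes. All proofs are in the appendix.

## 2. Search by Case Analysis and Its Traces

A *term* is a consistent set of literals, which we read both as a conjunction and as a partial assignment. We write $f|c$ for the function or formula $f$ conditioned on the term $c$, and $\mathrm{var}(c)$ for the variables of $c$. Logarithms are to base 2.

### 2.1 Splits and Split Diagrams

**Definition 1.** *A split is a finite set of terms whose disjunction is valid. It is exclusive if its terms are pairwise inconsistent. Its arity is the number of variables it mentions.*

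Exclusive splits are also known as subcube partitions, and can be recognized in polynomial time (Iwama, 1989). Algorithm 1 is exhaustive DPLL with caching and decomposition, with an arbitrary split in place of the variable split $\{x,\neg x\}$.

**Algorithm 1** CASES(CNF: $\Delta$): exhaustive search by case analysis

1. If $\Delta$ contains the empty clause, return the 0-sink. If it has no clauses, return the 1-sink.
2. If $\Delta$ is in the cache, return the stored node.
3. Do one of the following:
   - Partition $\Delta$ into nonempty parts $\Delta_1,\Delta_2$ with no common variable, and create an and-node with children CASES($\Delta_1$) and CASES($\Delta_2$).
   - Choose a split $P$ of nonempty terms over the variables of $\Delta$, and create a node with an edge labeled $c$ to CASES($\Delta|c$) for each $c\in P$.
4. Store the new node in the cache and return it.

The traces of this algorithm have the following form. For a node $u$, we write $\mathrm{var}(u)$ for the variables mentioned at or below $u$, and $f_u$ for the function computed at $u$.

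**Definition 2.** *A split diagram is a rooted DAG with sinks labeled 0 or 1 and two kinds of internal nodes.*

- *An and-node has two children with disjoint sets of variables, and computes their conjunction.*
- *A split node $u$ is labeled with a split $P$ and has a child $u_c$ for each $c\in P$, where $\mathrm{var}(u_c)\cap\mathrm{var}(c)=\emptyset$. It computes $f_u=\bigvee_{c\in P}(c\wedge f_{u_c})$, and we require $f_{u_c}=f_u|c$ for all $c\in P$.*

*The diagram is exclusive if all its splits are. Its size is the total number of nodes, edges, and occurrences of literals.*

The requirement $f_{u_c}=f_u|c$ holds in every trace, and is automatic for exclusive splits. Split diagrams form a subset of DNNF, and exclusive ones a subset of d-DNNF. Allowing only variable splits gives decision-DNNF, and further disallowing and-nodes gives FBDD.

We compare languages by succinctness (Darwiche & Marquis, 2002). We write $L_1\le L_2$ if every member of $L_2$ has an equivalent of polynomial size in $L_1$, and $L_1<L_2$ if in addition $L_2\not\le L_1$. A lower bound on size bounds the running time of the search on every CNF for the function. An upper bound asserts only that a small diagram exists.

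### 2.2 The Issue of Overshooting

Suppose we imitate $Q_5$ by splitting on $x$ first. If the true case turns out to be $y\wedge\neg z$, we have assigned a variable that this case leaves free. We call this *overshooting*. The subdiagram for $y\wedge\neg z$ may depend on $x$, so we need a conditioned copy of it for each value of $x$.

In a DAG these copies multiply. A node may be reached by exponentially many paths, each with its own overshot variables and values. Replacing every split by a small decision tree therefore gives no useful bound by itself. Our upper bounds come from controlling overshooting, and the lower bound of Section 4 from showing that it cannot be avoided.

## 3. The Limits of Exclusive Case Analysis

Our main result is the following.

**Theorem 1.** *Every exclusive split diagram of size $S$ has an equivalent decision-DNNF of size $2^{O(\log^7 S)}$ and an equivalent FBDD of size $2^{O(\log^8 S)}$.*

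The proof rests on a consequence of Definition 2: once the edge labeled $c$ is taken, every node that mentions a variable of $c$ becomes unreachable. We give each node a weight, which grows by a small factor whenever the simulation reads some of its variables. We then identify the true case $c$ in such a way that the added weight is covered by the weight of the nodes that become unreachable. The total reachable weight never increases, so no node is affected by more than polylogarithmically many earlier steps. A step may read many variables, and we use sampling to give each step a short description.

By Theorem 1, a function that requires FBDDs of size $2^{\Omega(n)}$ forces Algorithm 1 with exclusive splits to take time $2^{\Omega(n^{1/8})}$, whatever splits it chooses. This applies, for example, to the lineages of database queries for which Beame, Li, Roy, and Suciu (2014) proved such bounds.

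For splits of small arity the same method gives a sharper bound, and does not need exclusiveness.

**Theorem 2.** *Every split diagram of size $S$ whose splits have arity at most $k$ has an equivalent decision-DNNF of size $S^{O(k\log S)}$.*

The next section shows that this is tight, up to the constant in the exponent, for every fixed $k\ge3$.

## 4. The Languages of Finite Sets of Rules

An implementation would most likely draw its splits from a fixed repertoire. A *rule* is an exclusive split with at least two terms. An *instance* of a rule is obtained by replacing some of its variables with constants and the others with literals of distinct variables, and dropping the terms that become false. For a nonempty set $\mathcal R$ of rules, $L(\mathcal R)$ is the language of split diagrams whose splits are all instances of rules in $\mathcal R$.

Every rule has $\{x,\neg x\}$ as an instance: take two assignments that differ in one variable and satisfy different terms, and fix the other variables. Hence every $L(\mathcal R)$ contains decision-DNNF.

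**Definition 3.** *A rule $Q$ is derivable from $\mathcal R$ if it can be obtained from $\{\emptyset\}$ by repeatedly replacing a term $c$ with the terms $\{c\cup d: d\in P\}$, where $P$ is an instance of a rule in $\mathcal R$ that shares no variable with $c$.*

For example, a rule is derivable from the variable split exactly when its terms are the branches of a decision tree. Derivability is a finite condition on the rules alone, and it turns out to decide succinctness.

**Theorem 3.** *Let $\mathcal R$ be a finite nonempty set of rules and let $Q$ be a rule. The following hold, with constants depending on $\mathcal R$ and $Q$.*

1. *If $Q$ is derivable from $\mathcal R$, every diagram of size $S$ in $L(\mathcal R\cup\{Q\})$ has an equivalent of size $O(S)$ in $L(\mathcal R)$.*
2. *Otherwise, every such diagram has an equivalent of size $S^{O(\log S)}$ in $L(\mathcal R)$. Moreover, $L(\{Q\})$ contains diagrams of arbitrarily large size $S$, without and-nodes, all of whose equivalents in $L(\mathcal R)$ have size $S^{\Omega(\log S)}$.*

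The hard functions are chosen probabilistically, and we do not claim that they have small CNFs. Let $L_k$ be the language given by all rules of arity at most $k$.

**Corollary 1.** *For finite nonempty sets of rules $\mathcal R$ and $\mathcal Q$, we have $L(\mathcal R)\le L(\mathcal Q)$ if and only if every rule in $\mathcal Q$ is derivable from $\mathcal R$. In particular, $L(\{Q_5\})<\text{decision-DNNF}$, and $L_k<L_{k-1}$ for every $k\ge3$.*

There is thus an infinite strict hierarchy of search languages between decision-DNNF and d-DNNF, each within a factor $S^{O(\log S)}$ of decision-DNNF. This contrasts with Frege proof systems, where the choice of a finite set of rules affects size only polynomially (Cook & Reckhow, 1979).

## 5. The Power of Overlapping Cases

Theorem 1 assumes exclusiveness, and Theorem 2 assumes small arity. We now show that the two assumptions cannot both be dropped.

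Consider a Boolean matrix with $n+2$ rows and $n$ columns. Let ROW say that no row is all zero, and let COL say that no column contains two ones. Define $g_n=\mathrm{ROW}\vee\mathrm{COL}$. By the pigeonhole principle, every matrix has a zero row or two ones in some column. Each of these cases eliminates one disjunct of $g_n$, and the remaining disjunct is easy.

**Theorem 4.** *The function $g_n$ has a CNF of polynomial size and a d-DNNF of size $O(n^2)$. It also has a split diagram of polynomial size in which every internal node other than the root is a variable split. For $n$ divisible by 8, every exclusive split diagram for $g_n$ has size $2^{\Omega(n^{1/8})}$.*

The theorem also shows that exclusive case analysis of any arity remains exponentially less succinct than d-DNNF, even on functions with small CNFs.

## 6. Relation to Previous Work

Our question comes from Section 5 of Huang and Darwiche (2007). The closest result on search traces is that of Beame et al. (2013), who simulated decision-DNNF by FBDD in quasi-polynomial size. Razgon (2016) showed that this simulation cannot be made polynomial. These results concern the conjunctions of a trace, and keep its disjunctions in the form of variable splits. Theorem 1 extends the simulation to all exclusive splits, and uses the stacking idea of Beame et al. for the last step from decision-DNNF to FBDD. De Colnet (2024) compared strategies for choosing the splitting variable within decision-DNNF.

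A single exclusive split has a quasi-polynomial decision tree by the method of Ehrenfeucht and Haussler (1989). Filmus et al. (2024) proved this in the form of a simulation of hitting formulas by tree-like resolution, and showed that it cannot be made polynomial. They also introduced a DAG-like refutation system that splits on hitting formulas, which is the proof-theoretic counterpart of our exclusive diagrams. Overshooting is harmless there, because a refutation of $\Delta|c$ also refutes every further restriction. In compilation, further restrictions are different functions and need different nodes.

We take from these two papers the observation that a short term forces some literal to be frequent. The reweighting in our proof is a form of multiplicative weights (Littlestone & Warmuth, 1994). Comparing the cost of queries with the cost of a certificate goes back to Charikar et al. (2002). Corollary 1 uses the irreducible partitions of Filmus et al. (2023). Our lower bounds follow the standard plan of showing that few computation paths can meet at one node (Wegener, 2000), and the proof of Theorem 4 adapts the permutation matrix argument of Krause, Meinel, and Waack (1991).

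Sentential decision diagrams (Darwiche, 2011) generalize the variable split differently, by allowing cases that are not terms. They can be exponentially smaller than FBDDs (Bollig & Buttkus, 2019), so Theorem 1 does not extend to such cases.

## 7. Conclusion

We have shown that the exponential gap between exhaustive search and d-DNNF is not due to splitting on one variable at a time. It persists for every search that conditions on exhaustive and mutually exclusive partial assignments. Within this class, finite sets of rules are ordered in succinctness exactly by derivability, and each underivable rule is worth a factor $S^{\Theta(\log S)}$. Overlapping cases of unbounded arity can gain an exponential factor.

We have not optimized the exponents in Theorem 1. We also do not know whether a quasi-polynomial simulation exists for splits of unbounded arity in which every assignment satisfies at most two terms.

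## Appendix A

### Two Lemmas for the Simulations

**Lemma 1.** *If the nodes of a decision-DNNF compute at most $K$ distinct functions, it has an equivalent decision-DNNF with at most $K+2$ nodes in which no and-node has a constant child. If the first has no and-nodes, neither does the second.*

*Proof.* For each nonconstant function $g$ that occurs, choose a node computing $g$ none of whose children computes $g$. If this node splits on $x$, then $g$ depends on $x$ and its children compute the two restrictions of $g$. If it is an and-node, its children compute nonconstant functions, which depend on disjoint subsets of the variables on which $g$ depends. In both cases the functions of the children depend on fewer variables than $g$.

Keep only the chosen nodes and two sinks, and redirect each edge to the kept node with the same function. By induction on the number of variables on which it depends, each function is still computed by its node, and that node mentions only those variables. The result is therefore a decision-DNNF. □

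Now fix a split diagram of size $S\ge2$. We may assume that no split contains the empty term, since such a node can be bypassed. Let $Z(u)$ consist of $u$ and its descendants.

A *probe* for a split $P$ is a list of at most $S$ literals over the variables of $P$. To run it on an assignment, we read its literals in order until one is false or the list ends. The partial assignment read is its *outcome*. A probe has at most $2S+1$ outcomes, counting those of unfinished runs.

A *weighting* at $u$ is a function $w:Z(u)\to[1,\infty)$ with sum at most $S$. For a term or probe $p$, define

$$w[p]=\sum\{\,w(z): z\in Z(u),\ \mathrm{var}(z)\cap\mathrm{var}(p)\ne\emptyset\,\}.$$

Every term $c$ of the split at $u$ satisfies $1\le w[c]\le S$, because $u$ itself is counted.

For positive integers $A$ and $M$, call a split node $u$ *$(A,M)$-cheap* if there is a family of at most $M$ probes for its split with the following property. For every weighting $w$ at $u$, some adaptive strategy runs at most $A$ probes $p_1,p_2,\dots$ from the family on any assignment. It ends with a term $c$ of the split that is contained in the union of the outcomes and satisfies

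$$\sum_i w[p_i]\le A\,w[c].$$

The family must not depend on $w$.

**Lemma 2.** *If every split node is $(A,M)$-cheap, the diagram has an equivalent decision-DNNF of size $(SM)^{O(A\log S)}$.*

*Proof.* We build a tree $T(u,H)$, where $u$ is a node and $H$ is a list of mutually consistent outcomes. Let $h(z)$ be the number of outcomes in $H$ that mention a variable of $\mathrm{var}(z)$, and put

$$w(z)=\Bigl(1+\frac1{2A}\Bigr)^{h(z)}.$$

We maintain the invariant that $w$ is a weighting at $u$. It holds at the root with $H$ empty. There are three cases.

- If $u$ is a sink, $T(u,H)$ is that sink.
- If $u$ is an and-node with children $u_1,u_2$, then $T(u,H)$ is the conjunction of $T(u_1,H)$ and $T(u_2,H)$. The invariant is inherited.
- If $u$ is a split node, we follow the strategy for $w$. Whenever it reads a variable, we use the known value if there is one, and otherwise create a variable split. On a branch that ends with the term $c$, we append the new outcomes to $H$, obtaining $H'$, and continue with $T(u_c,H')$.

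We check the invariant in the last case. If $\nu\le A$ of the new outcomes mention a variable of $\mathrm{var}(z)$, the weight of $z$ is multiplied by at most $e^{\nu/(2A)}\le1+\nu/A$. The total increase over $Z(u_c)$ is therefore at most $\frac1A\sum_i w[p_i]\le w[c]$. On the other hand, no node counted in $w[c]$ belongs to $Z(u_c)$, because $\mathrm{var}(u_c)\cap\mathrm{var}(c)=\emptyset$. Hence the new total over $Z(u_c)$ is at most the old total over $Z(u)$.

By induction from the sinks, $T(u,H)$ is a decision-DNNF that mentions only variables of $\mathrm{var}(u)$ unassigned by $H$, and computes $f_u$ conditioned on $H$. At a split node this uses $f_{u_c}=f_u|c$ and the fact that the union of $H'$ contains $c$.

It remains to count functions. The invariant gives $w(u)\le S$, and $(1+1/(2A))^{2A}\ge2$, so $h(u)\le2A\log S$. Outcomes that avoid $\mathrm{var}(u)$ do not affect $f_u$. Every node of the tree thus computes some $f_u$ conditioned on at most $2A\log S$ earlier outcomes and at most $A$ outcomes of the current run. There are at most $SM(2S+1)$ possible outcomes in the whole diagram, so the number of distinct functions is at most

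$$S\cdot\bigl(SM(2S+1)\bigr)^{2A\log S+A}.$$

Lemma 1 completes the proof. □

### Proof of Theorem 1

Let $L=\lceil\log S\rceil$. We show that a node with an exclusive split $P$ is $(1024L^3,\,S^{48L^2})$-cheap. Lemma 2 then gives the bound for decision-DNNF.

Part I: The probes. For each sequence of $48L^2$ terms of $P$, form the probe that lists, in a fixed order, the literals occurring in at least $6L$ members of the sequence. There are at most $S^{48L^2}$ such probes.

For nonempty $\Gamma\subseteq P$, the *frequency* of a literal is the fraction of the terms of $\Gamma$ that contain it. Say that a probe *fits* $\Gamma$ if it includes every literal of frequency at least $1/(4L)$ and no literal of frequency below $1/(16L)$.

Some probe in the family fits $\Gamma$. To see this, draw the sequence uniformly and independently from $\Gamma$. A literal of the first kind has expected count at least $12L$, so by the Chernoff bound it is omitted with probability at most $e^{-12L/8}$. A literal of the second kind has expected count below $3L$, so it is included with probability at most $e^{-L}$. At most $S$ literals occur in $P$, and $Se^{-L}<1$.

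Part II: The strategy. Let $\rho$ be the union of the outcomes obtained so far at this node, initially empty. Call a term of $P$ *live* if it is consistent with $\rho$. If $\rho$ contains a term of $P$, stop with that term. Otherwise let $\theta$ be the largest power of two that is at most $w[c]$ for every live $c$. Let $\Gamma$ be the nonempty set of live terms with $w[c]<2\theta$. Run a probe $p$ that fits $\Gamma$, and repeat.

We first bound the cost of $p$. Every literal of $p$ has frequency at least $1/(16L)$. A node counted in $w[p]$ is therefore counted in $w[c]$ for at least $|\Gamma|/(16L)$ terms $c\in\Gamma$, and so

$$w[p]\le\frac{16L}{|\Gamma|}\sum_{c\in\Gamma}w[c]\le32L\theta.$$

We next show that, unless the strategy stops after $p$, at least a fraction $1/(16L)$ of $\Gamma$ ceases to be live. This is immediate if the run of $p$ ends at a false literal.

Otherwise all literals of $p$ belong to the updated $\rho$. The live terms, of which there are at most $2^L$, cover all extensions of $\rho$. Hence some live term $c^*$ has at most $L$ unassigned variables. It has at least one, as the strategy does not stop. Every other live term contradicts $c^*$, and cannot do so on a variable assigned by $\rho$. Thus every live term, including $c^*$, contains one of the at most $2L$ literals on the unassigned variables of $c^*$. None of these literals is in $p$, so each has frequency below $1/(4L)$ in $\Gamma$. Fewer than half of the terms of $\Gamma$ are therefore still live.

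The value of $\theta$ never decreases. While it stays the same, each new $\Gamma$ consists of the survivors of the previous one. Since $S(1-1/(16L))^{16L^2}<1$, at most $16L^2$ probes are run for each value of $\theta$. There are at most $L+1$ values, so the number of probes is at most $1024L^3$. The final term $c$ is live throughout, so every value of $\theta$ is at most $w[c]$. Summing over powers of two, the total cost is at most

$$16L^2\cdot32L\cdot2w[c]=1024L^3\,w[c].$$

Part III: From decision-DNNF to FBDD. We now have a decision-DNNF with $K=2^{O(\log^7S)}$ nodes and at most $S$ variables, in which no and-node has a constant child. Evaluate it with a stack. At an and-node, push the child with more variables and continue with the other. At the 1-sink, pop the stack, or accept if it is empty. At the 0-sink, reject.

Each push at least halves the number of variables, so the stack never holds more than $\log S$ nodes. The evaluation unfolds into a decision tree in which every node computes a conjunction of at most $1+\log S$ functions of the decision-DNNF. Lemma 1 gives an FBDD of size $K^{O(\log S)}=2^{O(\log^8S)}$. □

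### Proof of Theorem 2

By Lemma 2 it suffices to show that a node whose split has arity at most $k$ is $(k,k)$-cheap, where we may assume $k\le S$. Use one probe for each variable $x$ of the split, consisting of the literal $x$ alone. Run these probes in increasing order of $w[x]$, and stop as soon as the outcomes contain a term $c$. This term mentions the last variable read, so each probe run has cost at most $w[c]$. □

### Proof of Theorem 3

Suppose first that $Q$ is derivable from $\mathcal R$. Substituting into a fixed derivation gives a derivation of bounded size for each instance of $Q$. Replace each node labeled with such an instance by the tree of that derivation, with the leaf $c$ identified with the child $u_c$. An edge labeled $d$ in this tree leads only to splits that avoid $\mathrm{var}(d)$ and to children $u_c$ with $d\subseteq c$. The result is thus an equivalent diagram in $L(\mathcal R)$ of size $O(S)$.

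The upper bound in the second statement follows from Theorem 2. For the lower bound, let $Q$ be underivable, with variables $y_1,\dots,y_k$, and let $r$ be the largest arity in $\mathcal R$. For a large integer $t$, put

$$N=2^t,\qquad \varepsilon=2^{-k-2},\qquad B=t^2+r.$$

Part I: The function. There are $N$ *padding* variables and $t$ *levels*. Level $j$ has an *address* $a^j$ of $t$ variables and, for each $s\in\{0,1\}^t$, a *block* of variables $x^j_{s,1},\dots,x^j_{s,k}$. We regard each block as a copy of $y_1,\dots,y_k$.

An assignment $\alpha$ *selects* the block $s=\alpha(a^j)$ at level $j$. Its *type* is $\tau(\alpha)=(\tau_1,\dots,\tau_t)\in Q^t$, where $\tau_j$ is the term satisfied by the selected block of level $j$. For $\tau\in Q^t$, let $X_\tau$ consist of the padding variables and all $x^j_{s,i}$ with $y_i\notin\mathrm{var}(\tau_j)$. Given sets $Y_\tau\subseteq X_\tau$, to be chosen below, define

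$$f(\alpha)=\bigoplus_{x\in Y_{\tau(\alpha)}}\alpha(x).$$

This function has a diagram of size $S=2^{\Theta(t)}$ in $L(\{Q\})$. For each $j\le t$ and each sequence $(\tau_1,\dots,\tau_{j-1})$, take one complete decision tree on $a^j$. At its leaf $s$, apply $Q$ to block $s$ of level $j$. The edge for the term $\tau_j$ leads to the tree for $(\tau_1,\dots,\tau_j)$ if $j<t$, and to an OBDD for the parity of $Y_\tau$ if $j=t$. By the definition of $X_\tau$, no variable assigned on an edge is mentioned below that edge.

Call a nonempty product $\Lambda=\Lambda_1\times\dots\times\Lambda_t\subseteq Q^t$ *wide* if at least $\varepsilon t-r$ of its factors have more than one element. Write $X_\Lambda=\bigcup_{\tau\in\Lambda}X_\tau$. We choose the sets $Y_\tau$ so that:

(a) Each $Y_\tau$ contains more than $B$ padding variables, and the sets for any two distinct types differ in more than $2B$ padding variables.

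(b) For every wide $\Lambda$ and every nonempty $W\subseteq X_\Lambda$ with $|W|\le B$, some $\tau\in\Lambda$ has $|Y_\tau\cap W|$ odd.

Independent uniformly random subsets have both properties with probability tending to 1. Property (a) fails with probability at most $2^{O(t)}(N+1)^{2B}2^{-N}$. For (b), fix $\Lambda$, $W$, and $x\in W$. Whether $x\in X_\tau$ depends on at most one coordinate of $\tau$, so this holds for at least $2^{\varepsilon t-r-1}$ types in $\Lambda$. For these types the parities of $|Y_\tau\cap W|$ are independent and uniform. There are $2^{O(t^3)}$ pairs $(\Lambda,W)$, so (b) fails with probability at most $2^{O(t^3)}\cdot2^{-2^{\varepsilon t-r-1}}$.

Part II: What a restriction reveals. For a partial assignment $\rho$, let $\Lambda(\rho)$ be the set of types of its extensions. This is a product, because the levels have disjoint variables. A level is *open* if its factor has more than one element, and *closed* otherwise. Let $E(\rho)$ be the restriction of $\rho$ to $X_{\Lambda(\rho)}$. Call $\rho$ *early* if $\Lambda(\rho)$ is wide and $|E(\rho)|\le B$.

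*Claim 1. If $\rho$ is early, then $f|\rho$ is not constant. If moreover $f|\rho=f_1\wedge f_2$, where $f_1$ and $f_2$ have disjoint variables, then one of them is the constant 1.*

An early $\rho$ assigns at most $B$ padding variables. By (a), at every extension of $\rho$ we can change the value of $f$ by flipping one unassigned padding variable. If both $f_1$ and $f_2$ had a zero, they would have a common zero, at which no single flip changes their conjunction. This proves the claim.

*Claim 2. If $\rho$ and $\sigma$ are early and $f|\rho=f|\sigma$, then $E(\rho)=E(\sigma)$.*

Write $\alpha^\rho$ for $\alpha$ overwritten by $\rho$, so that $f(\alpha^\rho)=f(\alpha^\sigma)$ for all $\alpha$. Flipping a padding variable that neither $\rho$ nor $\sigma$ assigns shows that $Y_{\tau(\alpha^\rho)}$ and $Y_{\tau(\alpha^\sigma)}$ agree on that variable. By (a), $\tau(\alpha^\rho)=\tau(\alpha^\sigma)$ for all $\alpha$. In particular $\Lambda(\rho)=\Lambda(\sigma)$, and we call this set $\Lambda$.

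Suppose that some $x\in X_\Lambda$ is assigned by $\rho$ but not by $\sigma$. By (b), there is $\tau\in\Lambda$ with $x\in Y_\tau$. Choose $\alpha$ with $\tau(\alpha^\rho)=\tau$. Flipping $x$ in $\alpha$ leaves $\alpha^\rho$ unchanged, and so leaves the type of $\alpha^\sigma$ equal to $\tau$. It then changes $f(\alpha^\sigma)$ but not $f(\alpha^\rho)$, a contradiction.

By symmetry, $\rho$ and $\sigma$ assign the same variables of $X_\Lambda$. Let $W$ be the set of those on which they disagree. Comparing $f(\alpha^\rho)$ with $f(\alpha^\sigma)$ shows that $|Y_\tau\cap W|$ is even for every $\tau\in\Lambda$. By (b), $W$ is empty, which proves the claim.

Part III: Walking through a diagram. Fix a diagram for $f$ in $L(\mathcal R)$. For an assignment $\alpha$, start at the root with $\rho=\emptyset$, and stop as soon as at most $\varepsilon t$ levels are open or $|E(\rho)|\ge t^2$. Until then, proceed as follows. At a split node, follow the term satisfied by $\alpha$ and add it to $\rho$. At an and-node, move to the child that does not compute the constant 1.

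The current node always computes $f|\rho$ and mentions no variable of $\rho$. A step assigns at most $r$ variables. It therefore closes at most $r$ levels and, since $X_{\Lambda(\rho)}$ can only shrink, increases $|E(\rho)|$ by at most $r$. Thus $\rho$ is early throughout, including at the stop. By Claim 1, the move at an and-node is well defined and the walk never reaches a sink. By Claim 2, the final $E(\rho)$ depends only on the node $v$ where the walk stops, and we denote it by $E_v$.

Say that $\alpha$ *misses* level $j$ if at no time during its walk is the restriction of $\rho$ to the selected block of level $j$ exactly a term of $Q$.

*Claim 3. A uniformly random $\alpha$ misses each level with probability at least $2^{-k}$.*

Fix the address of level $j$ and all other variables outside the block it selects. As the $2^k$ values of the block vary, the walks form a tree. Each branching in this tree is given by a split of the diagram with the fixed values substituted. This is an instance of a rule in $\mathcal R$ on block variables not yet assigned.

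Suppose that none of these walks misses the level. Cut each at the first time its restriction to the block is a term of $Q$. The resulting tree is a derivation from $\mathcal R$. Its leaves are terms of $Q$ and cover all values of the block, so they are all the terms of $Q$. This contradicts the underivability of $Q$, and proves the claim.

Part IV: Counting. The expected number of missed levels is at least $4\varepsilon t$, and the number never exceeds $t$. With probability at least $2\varepsilon$, therefore, $\alpha$ misses at least $2\varepsilon t$ levels. We bound the probability that this happens and the walk stops at a given node $v$.

If $|E_v|\ge t^2$, the probability is at most $2^{-t^2}$, since $\alpha$ must extend $E_v$.

Otherwise at most $\varepsilon t$ levels are open at the stop, so at least $\varepsilon t$ levels are both missed and closed. Let $j$ be such a level. Because it is closed, the restriction of $\rho$ to the selected block contains $\tau_j$. Because it is missed, the containment is strict. Hence $\rho$ assigns a variable of the selected block that lies in $X_{\tau(\alpha)}$, and this variable occurs in $E_v$. The address of level $j$ thus selects one of the at most $B$ blocks that $E_v$ mentions. The addresses are independent and uniform, so this happens for at least $\varepsilon t$ levels with probability at most $2^t(B/N)^{\varepsilon t}$.

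Both bounds are $2^{-\Omega(t^2)}$. The diagram therefore has $2^{\Omega(t^2)}=S^{\Omega(\log S)}$ nodes. □

### Proof of Corollary 1

The first statement follows by applying Theorem 3 to each rule of $\mathcal Q$. The rule $Q_5$ is not derivable from the variable split, because no variable occurs in all its terms.

Up to renaming there are finitely many rules of each arity, so Theorem 3 applies to $L_{k-1}$. Filmus et al. (2023, Theorem 2.19) show that for every $k\ge3$ there is an exclusive split $Q$ of arity $k$ with $2k-1$ terms that is *irreducible*: no subset of $Q$ with more than one and fewer than $|Q|$ terms has a disjunction equivalent to a term.

Consider a derivation of $Q$, and let $P$ be the first instance it uses that has at least two terms. Each term of $P$ is equivalent to the disjunction of a nonempty proper subset of $Q$, which must be a singleton. Hence $P=Q$, and $Q$ is not derivable from rules of arity below $k$. □

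### Proof of Theorem 4

Part I: Upper bounds. ROW and COL have CNFs of polynomial size, so their disjunction does too. Each has an OBDD of size $O(n^2)$, reading by rows and by columns respectively. They are inconsistent with each other, so the disjunction of these OBDDs is a d-DNNF.

For the split diagram, label the root with all terms that set one row to zero and all terms that set two entries of one column to one. This is a split by the pigeonhole principle. For a term $c$ of the first kind, $g_n|c=\mathrm{COL}|c$. For one of the second kind, $g_n|c=\mathrm{ROW}|c$. Attach an OBDD for each of these $O(n^3)$ functions.

Part II: Lower bound. By Theorem 1 it suffices to show that every FBDD for $g_n$ has size $2^{\Omega(n)}$. Put $h=n/8$. Choose $\alpha$ uniformly among the matrices with exactly one 1 in each column and at most one in each row. Such a matrix has two zero rows. Call $\alpha$ *bad* if its path in the FBDD finishes reading a zero row while it has read fewer than $h$ ones.

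We first show that $\alpha$ is bad with probability at most $2/7$. For a bad $\alpha$, let $i$ be the first zero row to be read completely. At that time more than $n-h$ ones are unread. Moving any one of them within its column to row $i$ gives another matrix $\alpha'$ of the sample space. The path of $\alpha'$ agrees with that of $\alpha$ until it reads the moved one, which is therefore among the first $h$ ones it reads. We can recover $\alpha$ from $\alpha'$ by choosing that entry and one of the two zero rows of $\alpha'$. The probability of being bad is thus at most $2h/(n-h)=2/7$.

Now suppose that $\alpha$ is not bad. Let $\rho$ be the partial assignment read along its path, at any time up to and including the reading of the $h$-th one. Every row then has a read one or an unread entry. Let $I$ and $J$ be the sets of rows and columns that contain a read one. The function $g_n|\rho$ determines both sets, as follows.

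- Let $\beta_i$ be the matrix that is zero in row $i$ and one elsewhere. Then $i\in I$ if and only if $(g_n|\rho)(\beta_i)=1$. Indeed, after overwriting $\beta_i$ by $\rho$, the other $n+1$ rows are nonzero. So COL fails, and ROW holds exactly when $i\in I$.
- We have $j\notin J$ if and only if column $j$ has an entry $e$ such that $g_n|\rho$ depends on $e$ and is 1 on the matrix whose only one is $e$. If $j\in J$, any entry on which $g_n|\rho$ depends is unread. Setting it alone gives two ones in column $j$ and at most $h+1$ nonzero rows, so the value is 0. If $j\notin J$, take the one of $\alpha$ in column $j$, say in row $i$. Setting it alone satisfies COL. Also $i\notin I$, so flipping this entry in $\beta_i$ changes $g_n|\rho$ from 0 to 1.

In particular $g_n|\rho$ is not constant, so the path does read $h$ ones. The node reached just after the $h$-th one determines $I$ and $J$, both of size $h$. For fixed $I$ and $J$, the ones in the columns $J$ occupy exactly the rows $I$ with probability $1/\binom{n+2}{h}\le8^{-h}$. The FBDD therefore has at least $\frac57\cdot8^{n/8}$ nodes. □

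## References

Beame, P., Li, J., Roy, S., & Suciu, D. (2013). Lower bounds for exact model counting and applications in probabilistic databases. In *UAI*. arXiv:1309.6815.

Beame, P., Li, J., Roy, S., & Suciu, D. (2014). Counting of query expressions: Limitations of propositional methods. In *ICDT*. arXiv:1312.4125.

Bollig, B., & Buttkus, M. (2019). On the relative succinctness of sentential decision diagrams. *Theory of Computing Systems*, 63.

Charikar, M., Fagin, R., Guruswami, V., Kleinberg, J., Raghavan, P., & Sahai, A. (2002). Query strategies for priced information. *Journal of Computer and System Sciences*, 64.

Cook, S. A., & Reckhow, R. A. (1979). The relative efficiency of propositional proof systems. *Journal of Symbolic Logic*, 44.

Darwiche, A. (2011). SDD: A new canonical representation of propositional knowledge bases. In *IJCAI*.

Darwiche, A., & Marquis, P. (2002). A knowledge compilation map. *Journal of Artificial Intelligence Research*, 17.

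de Colnet, A. (2024). On the relative efficiency of dynamic and static top-down compilation to decision-DNNF. In *SAT*.

Ehrenfeucht, A., & Haussler, D. (1989). Learning decision trees from random examples. *Information and Computation*, 82.

Filmus, Y., Hirsch, E. A., Kurz, S., Ihringer, F., Riazanov, A., Smal, A., & Vinyals, M. (2023). Irreducible subcube partitions. *Electronic Journal of Combinatorics*, 30. Theorem numbering follows arXiv:2212.14685.

Filmus, Y., Hirsch, E. A., Riazanov, A., Smal, A., & Vinyals, M. (2024). Proving unsatisfiability with hitting formulas. In *ITCS*. arXiv:2302.06241.

Huang, J., & Darwiche, A. (2007). The language of search. *Journal of Artificial Intelligence Research*, 29. arXiv:1110.2734.

Iwama, K. (1989). CNF-satisfiability test by counting and polynomial average time. *SIAM Journal on Computing*, 18.

Krause, M., Meinel, C., & Waack, S. (1991). Separating the eraser Turing machine classes $L_e$, $NL_e$, co-$NL_e$ and $P_e$. *Theoretical Computer Science*, 86.

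Littlestone, N., & Warmuth, M. K. (1994). The weighted majority algorithm. *Information and Computation*, 108.

Razgon, I. (2016). On the read-once property of branching programs and CNFs of bounded treewidth. *Algorithmica*, 75.

Wegener, I. (2000). *Branching Programs and Binary Decision Diagrams*. SIAM.
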